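# ReLU Networks with Width $d+\mathcal O(1)$: The Optimal Uniform Constant Has a Phase Transition at Smoothness $d/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Narrow ReLU networks of depth $L$ approximate functions of smoothness $s$ on $[0,1]^d$ with error of order $L^{-2s/d}$. Liu and Chen (2024) asked how far the dependence of such bounds on $d$ can be improved. We study the best constant as $L\to\infty$, for their architecture with unrestricted weights. The error is uniform, and the targets have $s$-th directional derivatives bounded by one on $\mathbb R^d$. For scalar targets we give an explicit formula, correct up to a factor $(2s)^{\mathcal O(1+s/d)}$ for all $d$ and $s$. It has two branches, which meet at $s=d/2$. In two cases of low smoothness we find the constant up to $1+o(1)$ as $d\to\infty$, in terms of the optimal sphere packing density. These are functions with Lipschitz gradient, and Lipschitz mappings into Euclidean $\mathbb R^v$ with $\log v=o(d)$.

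## 1. Introduction and Main Results

The expressive power of a neural network is commonly measured by how fast its error decreases with its size. For ReLU networks of fixed width and depth $L$, the best exponent is known: targets of smoothness $s$ in $d$ variables have error of order $L^{-2s/d}$ (Yarotsky, 2018; Yarotsky & Zhevnerchuk, 2020; Siegel, 2023).

Liu and Chen (2024) studied networks barely wider than their input. For mappings into $\mathbb R^v$ they obtained the uniform exponent $2/(d+1)$ at width $d+v+10$, with a constant exponential in $d$. Their closing discussion leaves the dependence on $d$ open. Table 1 lists the available bounds.

*Table 1. Uniform approximation of scalar targets. The rows normalize depth and smoothness differently.*

| Reference | Smoothness | Width | Exponent | Constant |
|---|---|---|---|---|
| Yarotsky (2018) | $1$ | $2d+10$ | $2/d$ | not optimized |
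| Lu et al. (2021) | $s$ | exponential in $d$ | $2s/d$, up to logarithms | at most $85(s+1)^d8^s$ |
| Shen et al. (2022) | $1$ | exponential in $d$ | $2/d$ | at most $131\sqrt d$ |
| Liu & Chen (2024) | $1$ | $d+11$ | $2/(d+1)$ | at most exponential in $d$ |
| Nagler (2026) | fixed $s$ | polynomial in $d$ | $2s/d$ | at most polynomial in $d$ |
| Theorem 1.1 | $s$ | $d+11$ | $2s/d$ | determined up to $(2s)^{\mathcal O(1+s/d)}$ |

**Motivation: why the constant matters.** Halving the error multiplies the depth by $2^{d/(2s)}$. A loss of $C^s$ in the constant therefore costs a factor $C^{d/2}$ in depth. To know even the exponential order of the required depth, one needs the $s$-th root of the constant up to $1+o(1)$.

### 1.1. Main Results and Contributions

Let $d,s,v$ be positive integers, and let $|\cdot|$ be the Euclidean norm. The class $\mathcal W^s_{d,v}$ consists of all $f\in W^{s,\infty}_{\rm loc}(\mathbb R^d;\mathbb R^v)$ with $|\partial_\theta^sf|\le1$ almost everywhere, for each unit vector $\theta$. Define
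$$E(L)=\sup_f\ \inf_\rho\ \sup_{x\in[0,1]^d}|f(x)-\rho(x)|.$$
Here $f\in\mathcal W^s_{d,v}$ satisfies $|f|\le1$ on the cube, and $\rho$ is a ReLU network with width $d+v+10$, depth at most $L$ and arbitrary real weights. Put
$$c^-(d,s,v)=\liminf_{L\to\infty}L^{2s/d}E(L),\qquad c^+(d,s,v)=\limsup_{L\to\infty}L^{2s/d}E(L).$$
Statements about $c^\pm$ apply to both numbers. The letter $C$ and the notation $\mathcal O(\cdot)$ refer to absolute constants unless stated otherwise.

Let $V_d$ be the volume of the unit ball, let $b=\binom{d/2+s}{s}$, and set
$$\kappa(d,s)=\begin{cases}\dfrac1{2^ss!}\left(\dfrac b{V_d}\right)^{s/d},&s\le d/2,\\[3mm]\sqrt b\,\left(\dfrac{V_d^{1/d}}{2\pi}\right)^{s},&s\ge d/2.\end{cases}$$
The two expressions agree at $s=d/2$.

**Theorem 1.1.** *For all $d,s\ge1$,*
$$(2s)^{-C(1+s/d)}\kappa(d,s)\le c^\pm(d,s,1)\le(2s)^{C(1+s/d)}\kappa(d,s).$$

By Stirling's formula, if $s\to\infty$ and $s/d\to0$, then
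$$c^\pm(d,s,1)^{1/s}=(1+o(1))\,\frac1s\sqrt{\frac{ed}{8\pi}}.\tag{1}$$
If instead $d\to\infty$ and $s/d\to\tau\in(0,\infty)$, put $\beta=(1+2\tau)^{1/2+\tau}(2\tau)^{-\tau}$. Then
$$c^\pm(d,s,1)^{1/s}=(1+o(1))\sqrt{\frac e{2\pi d}}\times\begin{cases}\beta/(2\tau),&\tau\le1/2,\\ \beta^{1/(2\tau)},&\tau\ge1/2.\end{cases}\tag{2}$$
The last factor has a corner at $\tau=1/2$.

For $s=1,2$ we can be more precise. Let $\Delta_d$ be the optimal sphere packing density in $\mathbb R^d$, and let $r_d=(\Delta_d/V_d)^{1/d}$.

**Theorem 1.2.** *Let $d\ge2$.*

*(i) For every $v\ge1$,*
$$c^\pm(d,1,v)=\sqrt{\frac{2v}{v+1}}\;r_d\,\exp\left(\mathcal O\Big(\sqrt{\tfrac{\log d}d}+\tfrac{\log v}d\Big)\right).$$

*(ii) $c^\pm(d,2,1)=\frac12r_d^2\exp\big(\mathcal O(\tfrac{\log d}d)\big)$.*

The proofs are in Appendices B and C. Our contributions are the following.

▷ For $s\le d$, the constant is determined up to a factor polynomial in $s$ and independent of $d$. In regime (1), the usual Taylor estimate on $L^2$ cubes is too large by $(\sqrt{2\pi e}+o(1))^s$.

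▷ For Lipschitz mappings, we improve the exponent of Liu and Chen from $2/(d+1)$ to $2/d$ at their width, and find the asymptotically best constant. In high dimension, subexponentially many outputs cost at most a factor $\sqrt2+o(1)$ in Euclidean error. Approximating the coordinates separately only gives $\sqrt v$.

## 2. Related Work

### 2.1. Approximation Rates of ReLU Networks

The constructions in Table 1 partition the domain into cubes and retrieve local data by bit extraction (Bartlett et al., 1998). Nagler (2026) reaches the optimal exponent with bounded weights and with constants polynomial in $d$ for fixed $s$. The constant in the accompanying lower bound is unspecified.

**Approaches.** We also use bit extraction, together with the register model of Daubechies et al. (2022) and Liu and Chen (2024). Storing corrections between neighboring Taylor polynomials follows Yarotsky and Zhevnerchuk (2020). Shifted copies of a network are used to obtain uniform bounds by Lu et al. (2021), and Nagler (2026) needs only $\mathcal O(d)$ copies. What changes here is the information stored in each cell.

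### 2.2. Entropy and Optimality

Kolmogorov and Tikhomirov (1959) found the order of the entropy of smooth classes in fixed dimension. Dimension-dependent constants for linear approximation of Hilbert–Sobolev classes were obtained by Kühn et al. (2014) and Cobos et al. (2016). For networks, lower bounds usually combine a VC-dimension estimate with disjointly supported bumps.

**Approaches.** Disjoint balls fill at most a fraction $2^{-(0.599+o(1))d}$ of space (Kabatiansky & Levenshtein, 1978; see Zubrilina, 2026, for recent progress). We therefore let the bumps overlap, as in random coding for list decoding. Proposition 3.2(i) adapts Littlestone's (1988) optimal online algorithm and the sequential covering argument of Rakhlin et al. (2015). The Green functions in Appendix B.3 go back to Boggio (1905).

## 3. Theoretical Results and Proof Ideas

Let $\mathcal W^\circ\subset\mathcal W^s_{d,v}$ consist of the maps whose Taylor polynomial of degree $s-1$ at the origin vanishes. Put $D=\binom{d+s-1}{d}$. One good cover of $\mathcal W^\circ$ suffices for an upper bound.

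**Proposition 3.1.** *Suppose $2^B$ balls of radius $\varepsilon$ cover $\mathcal W^\circ$ in the uniform norm on $[0,1]^d$. Then for every $\eta\in(0,1]$,*
$$c^+(d,s,v)\le(\varepsilon+\eta)\Big[Cd^2v^2\big(B+svD\log(2dv/\eta)\big)\Big]^{s/d}.$$

Polynomial losses inside the bracket are harmless, because
$$(d+s)^{s/d}\le(2s)^{C(1+s/d)}.\tag{3}$$
For $s\le d$ this follows from $(s/d)\log(d/s)\le1$, and for $s>d$ it is immediate.

### 3.1. Proof Ideas: Upper Bounds

**Step 1. A class without a small cover contains a deep tree.**

Let $X,Y$ be finite sets. Suppose each member of a class $\mathcal G$ has a label in $Y$ at every $x\in X$, and let $\mathcal G_{x,y}$ consist of the members with label $y$ at $x$. Fix a family of subsets of $Y$, called *wide*, each with between $2$ and $m$ elements.

- A *question* is a pair $(x,S)$ with $x\in X$ and $S$ wide.
- A class is *thin* if at no $x$ do its labels contain a wide set.
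- A nonempty class has *rank* at least $0$. It has rank at least $k+1$ if, for some question $(x,S)$, every $\mathcal G_{x,y}$ with $y\in S$ has rank at least $k$.
- Questions $(x,S)$ and $(x',S')$ *conflict* if $\mathcal G_{x,y}\cap\mathcal G_{x',y'}=\emptyset$ for some $y\in S$ and $y'\in S'$.

The rank is at most $|X|$.

**Proposition 3.2.** *Let $\mathcal G$ have rank $k$, and let $Q\ge1$ bound the number of questions.*

*(i) $\mathcal G$ is a union of at most $(1+|X||Y|)^k$ thin classes.*

*(ii) There are at least $k/(1+m\log Q)$ pairwise nonconflicting questions, all of whose labels are attained in $\mathcal G$.*

For Theorem 1.2, the questions in (ii) yield a sphere packing. For Theorem 1.1, averaging over the tree yields a function with one large value and small energy
$$\mathcal E(U)=\mathbb E_\theta\|\partial_\theta^sU\|_2^2,$$
where $\theta$ is uniform on the sphere.

**Step 2. Small energy forces small values.**

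**Proposition 3.3.** *Let $U\in\mathcal W^s_{d,1}$ have compact support, and let $\mathcal E(U)\le1/n$ with $n\ge1$.*

*(i) If $2s<d$, then $\|U\|_\infty\le4s\,\kappa\,n^{-s/d}$.*

*(ii) If $2s\ge d$, then for every $\delta\in(0,1]$,*
$$\|U\|_\infty\le\sqrt n\,\|U\|_2+\delta\sqrt d\operatorname{Lip}(U)+2s\sqrt{\log(e/\delta)}\;\kappa\,n^{-s/d}.$$

### 3.2. Optimality

The lower bound uses randomly signed translates of one function.

**Proposition 3.4.** *Let $A\ge3$. Let $U\in W^{s,\infty}(\mathbb R^d)$ be $A$-Lipschitz and supported in $\{|x|\le A\}$, with $U(0)=1$ and $\|U\|_2\le1$. Suppose $\|\partial_\theta^sU\|_2\le M$ and $\|\partial_\theta^sU\|_\infty\le M$ for every unit $\theta$. Then*
$$c^-(d,s,1)\ge\frac{(2d)^{-Cs/d}}{M\,((d+s)\log A)^C}.$$

Below $s=d/2$ we use a dilate of $(1-|x|^2)_+^s$. Above it we use a truncated band-limited kernel. This change produces the two branches of $\kappa$.

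## 4. Concluding Remarks and Discussion

**Order of Limits.** The depth tends to infinity first. The construction uses a very large dictionary and high-precision weights, so we make no claim about practical depths.

**Other Widths.** The lower bounds use the architecture only through a VC-dimension estimate. At any width $w\ge d+v+10$ they remain valid with an extra factor $w^{-4s/d}$. Width polynomial in $d$ therefore leaves (1) and (2) unchanged.

**Fixed Smoothness.** For fixed $s\ge3$, Theorem 1.1 determines the dependence on $d$ up to a factor depending only on $s$. We do not identify that factor. For $s=1,2$, Theorem 1.2 shows that evaluating it asymptotically is equivalent to finding $\Delta_d^{1/d}$ up to $1+o(1)$.

## References

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

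Boggio, T. Sulle funzioni di Green d'ordine $m$. *Rend. Circ. Mat. Palermo*, 20, 1905.

Cobos, F., Kühn, T., and Sickel, W. Optimal approximation of multivariate periodic Sobolev functions in the sup-norm. *J. Funct. Anal.*, 270, 2016.

Daubechies, I., DeVore, R., Foucart, S., Hanin, B., and Petrova, G. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 55, 2022.

Kabatiansky, G. A. and Levenshtein, V. I. Bounds for packings on a sphere and in space. *Probl. Inf. Transm.*, 14, 1978.

Kolmogorov, A. N. and Tikhomirov, V. M. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.

Kühn, T., Sickel, W., and Ullrich, T. Approximation numbers of Sobolev embeddings: sharp constants and tractability. *J. Complexity*, 30, 2014.

Le Gruyer, E. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geom. Funct. Anal.*, 19, 2009.

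Littlestone, N. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

Liu, C. and Chen, M. ReLU network with width $d+\mathcal O(1)$ can achieve optimal approximation rate. *ICML*, 2024.

Lu, J., Shen, Z., Yang, H., and Zhang, S. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53, 2021.

Nagler, T. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

Rakhlin, A., Sridharan, K., and Tewari, A. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, 161, 2015.

Shen, Z., Yang, H., and Zhang, S. Optimal approximation rate of ReLU networks in terms of width and depth. *J. Math. Pures Appl.*, 157, 2022.

Siegel, J. W. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 24, 2023.

Wells, J. C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8, 1973.

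Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

Yarotsky, D. and Zhevnerchuk, A. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.

Zubrilina, N. Beyond Cohn–Elkies. arXiv:2612.31342, 2026.

## A. Preliminaries and Notations

A positive number is *moderate* if its logarithm has absolute value at most $(d+s)^C$. For example, $\kappa$ is moderate. By polarization, the $s$-th derivative of $f\in\mathcal W^s_{d,v}$ has norm at most $e^s$ as a multilinear map.

**VC dimension.** A classifier with $W$ real parameters, computed by $T$ arithmetic operations and comparisons, has VC dimension at most $4W(T+2)$ (Anthony & Bartlett, 1999, Theorem 8.4). Our networks, followed by $\mathcal O(v^2)$ further operations, thus have VC dimension at most an integer
$$\nu=C(d+v)^4L^2.$$
By Sauer's lemma they produce at most $(eN/\nu)^\nu$ patterns on $N\ge\nu$ points.

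**Packings.** A set is $t$-separated if its mutual distances are at least $t$. Repeating such a set periodically shows that, inside a cube of side $a$, its size is at most
$$(a+t)^d(2r_d/t)^d.\tag{4}$$
Averaging over translates of an optimal packing gives a $t$-separated subset of $[0,1]^d$ of size at least $(2r_d/t)^d$. The cubic lattice gives $r_d\ge1/2$.

**Energy.** Let $[F,G]=\int\nabla^sF:\nabla^sG$, summing over ordered partial derivatives. Put $\mu=\mathbb E\,\theta_1^{2s}$. Plancherel's theorem and the beta integral give
$$\mathcal E(U)=\mu[U,U],\qquad \mu b=4^{-s}\binom{2s}s\Big(1+\frac{2s}d\Big)\ge\frac1{2\sqrt s}.\tag{5}$$

**Lemma A.1.** *Let $v=1$ and $\gamma\in(0,1]$. The class $\mathcal W^\circ$ has a partition such that, within each part, all partial derivatives of order below $s$ differ by at most $\gamma$ on $[-1,2]^d$. The logarithm of the number of parts is at most $((2d)^s/\gamma)^{Cd}$.*

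*Proof.* There are at most $(d+1)^s$ such derivatives. By Taylor's theorem, their sizes and Lipschitz constants on this cube are at most $(2d)^{Cs}$. Record their values in intervals of length $\gamma/3$ on a grid of spacing $\gamma(2d)^{-C's}$. □

**Lemma A.2.** *The function $\phi(x)=(1-|x|^2)_+^s$ satisfies $\int\phi=V_d/b$. For unit $\theta$ and $j\le s$,*
$$\|\partial_\theta^s\phi\|_\infty\le2^ss!,\qquad\|\partial_\theta^s\phi\|_2^2\le(2^ss!)^2V_d/b,\qquad\|\partial_\theta^j\phi\|_\infty\le(2s)^j.$$

*Proof.* The integral is a beta integral. On a line parallel to $\theta$ that meets the ball, $\phi$ equals $(a^2-t^2)_+^s$ for some $a\le1$. By Rodrigues' formula, its $s$-th derivative on $(-a,a)$ is $\pm2^ss!\,a^sP_s(t/a)$, where $P_s$ is the Legendre polynomial. The first two bounds follow from $|P_s|\le1$ and
$$\int_{-a}^aa^{2s}P_s(t/a)^2\,dt=\frac{2a^{2s+1}}{2s+1}\le\int_{-a}^a(a^2-t^2)^s\,dt.$$
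Leibniz's rule for $(a-t)^s(a+t)^s$ bounds the $j$-th derivative by $s^j(2a)^j(a^2-t^2)^{s-j}$. □

## B. Proof of Theorem 1.1

We first assume the propositions of Section 3. They are proved in Appendices B.3, B.4 and D.

### B.1. The Upper Bound

Let $\mathcal W_0$ consist of the members of $\mathcal W^s_{d,1}$ supported in $[-1/d,1+1/d]^d$. This cube has volume at most $e^2$. The class is convex and symmetric, and the sizes and Lipschitz constants of its members have a common moderate bound.

**Step 1. Reduction to compact support.** Choose a product cutoff $\chi$, with values in $[0,1]$, that is supported in this cube and equals one on $[0,1]^d$. Its derivatives up to order $s$ can be given a moderate bound.

Apply Lemma A.1 with a sufficiently small moderate $\gamma$. For $f,f_0$ in the same part, Leibniz's rule gives $\chi(f-f_0)/3\in\mathcal W_0$. The logarithm of the number of parts is at most a moderate number $B_0$.

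**Step 2. Halving the diameter.** Take a subset of $\mathcal W_0$ of uniform diameter at most $2\varepsilon$, and fix $f_0$ in it. The functions $u=(f-f_0)/2$ form a class $\mathcal G\subset\mathcal W_0$ with $|u|\le\varepsilon$.

Let $X$ be a grid so fine that moving to the nearest grid point changes each $u$ by at most $\varepsilon/8$. Use the labels $\lfloor8u(x)/\varepsilon\rfloor$, and call a pair of labels wide if they differ by at least two. A thin subclass then has diameter at most $\varepsilon/2$, so the corresponding functions $f$ have diameter at most $\varepsilon$.

Let $k\ge1$ be the rank of $\mathcal G$. Unfolding the definition gives a complete binary tree of depth $k$, with a question at each internal node and a consistent member of $\mathcal G$ at each leaf. At an internal node, let $U$ be half the difference between the leaf averages of its two subtrees. Then $U\in\mathcal W_0$, and $|U|\ge\varepsilon/16$ at the point queried there.

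The functions $\pm U$ are the martingale differences of a uniformly random leaf. By their orthogonality, some node satisfies
$$\varepsilon^{-2}\|U\|_2^2+\mathcal E(U)\le2e^2/k\le15/k.$$
Suppose $n=k/10^5\ge1$. Then $\mathcal E(U)\le1/n$ and $\sqrt n\|U\|_2\le\varepsilon/64$. Take $\delta$ equal to $\min\{1,\varepsilon\}$ divided by a large moderate number, so that $\delta\sqrt d\operatorname{Lip}(U)\le\varepsilon/64$. Proposition 3.3 now gives, in every case,
$$k\le10^5\Big(1+\log(e/\delta)\,(128s\kappa/\varepsilon)^{d/s}\Big).$$
Here we used that the logarithm only arises when $d/(2s)\le1$. Proposition 3.2(i) bounds the number of pieces needed to halve the diameter.

**Step 3. Choice of accuracy.** Let $\varepsilon\le1/2$. Iterating Step 2 reaches diameter $\varepsilon$ after at most $(d+s)^C\log(2/\varepsilon)$ halvings. Together with Step 1, this covers $\mathcal W^\circ$ at radius $3\varepsilon$ with
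$$B\le2B_0+\big((d+s)\log(2/\varepsilon)\big)^C\Big(1+(128s\kappa/\varepsilon)^{d/s}\Big).$$
Choose a moderate $\varepsilon\le1/2$ with $(\kappa/\varepsilon)^{d/s}\ge\max\{B_0,D\}$. Proposition 3.1 with $\eta=\varepsilon$ yields
$$c^+\le Cs\,(d+s)^{Cs/d}\kappa.$$
Now apply (3). □

### B.2. The Lower Bound

**Case 1: $s\le d^{1/3}$.** Put $N=\nu+1$ and $k=\lceil s\log(3s)\rceil$. Define $R$ by
$$2NV_dR^d=\tfrac18e^{-2d/s}.$$
Draw $2N$ independent uniform points in the cube. Discard a point $z$ if another point is within $R$ of it. Also discard it if some location within $R$ of $z$ is within $R$ of $k$ other points.

The first event has probability at most $1/8$. For the second, take an $(R/s)$-net of the ball about $z$ with at most $(3s)^d$ points. A union bound gives probability at most
$$(3s)^d\big(2NV_dR^d(1+1/s)^d\big)^k\le(3s)^d\big(\tfrac18e^{-d/s}\big)^k\le\tfrac18.$$
Some outcome therefore retains $N$ points $z_i$. They are $R$-separated, and their balls of radius $R$ overlap at most $k$ times.

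Let $\varepsilon=R^s/(2^ss!\,k)$. By Lemma A.2, every sum $\varepsilon\sum_i\pm\phi((x-z_i)/R)$ lies in $\mathcal W^s_{d,1}$. It is bounded by one for large $L$ and takes the chosen values $\pm\varepsilon$ at the points $z_i$. Networks cannot shatter $N$ points, so $E(L)\ge\varepsilon$.

In this case $b^{s/d}\le(d+1)^{s^2/d}\le C$. The required bound follows from (3).

**Case 2: $s>d^{1/3}$.** Factors polynomial in $d+s$ are now polynomial in $s$. It suffices to apply Proposition 3.4 with moderate $A$ and $M\le e/\kappa$.

If $2s<d$, take $U(x)=\phi(x/R)$ with $V_dR^d=b$. Lemma A.2 gives $\|U\|_2\le1$ and $M=2^ss!/R^s=1/\kappa$.

If $2s\ge d$, let $\xi$ be uniform in the centered ball of radius $\lambda=2\pi V_d^{-1/d}$, and put $K(x)=\mathbb E\,e^{i\langle\xi,x\rangle}$. This function is real, with $K(0)=\|K\|_2=1$. By (5),
$$\mathbb E\langle\xi,\theta\rangle^{2s}=\lambda^{2s}\mu\frac d{d+2s}\le\frac{\lambda^{2s}}b=\kappa^{-2}.$$
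Set $a=\kappa^{-1/s}$. Plancherel's theorem and Hölder's inequality bound both the $L^2$ and $L^\infty$ norms of $\partial_\theta^jK$ by $a^j$, for $j\le s$.

Take $U(x)=K(x)\phi(x/R)$ with $R=2s^2/a$. By Leibniz's rule and Lemma A.2, we may use
$$M=(a+2s/R)^s\le e/\kappa.\qquad\square$$

### B.3. Proof of Proposition 3.3

Translation and mollification reduce the problem to bounding $|U(0)|$ for smooth $U$.

**Part (i).** Averaging over orthogonal transformations preserves $U(0)$ and the hypotheses. We may thus assume $U(x)=u(|x|)$, where $u$ is smooth and even and $|u^{(s)}|\le1$. Define $R$ by $nV_dR^d=b$, so that
$$h:=\frac{R^s}{2^ss!}=\kappa n^{-s/d}.$$
Let $p$ be the Hermite polynomial matching $u$ and its first $s-1$ derivatives at $\pm R$. It is even, so its degree is at most $2s-2$. Put $w=u-p$. We bound $w(0)$ and $p(0)$ separately.

*The remainder.* Integration by parts shows that $w^{(s)}$ is orthogonal on $[-R,R]$ to polynomials of degree below $s$, including $p^{(s)}$. Hence $\int_{-R}^R|w^{(s)}|^2\le2R$. Consider
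$$G(t)=\frac{|t|^{2s-1}}{2\cdot4^{s-1}((s-1)!)^2}\int_1^{1/|t|}(y^2-1)^{s-1}\,dy.$$
It vanishes to order $s$ at $\pm1$. Evaluating the integral expresses $G$ as a polynomial of degree at most $2s-2$ plus $(-1)^s|t|^{2s-1}/(2(2s-1)!)$. Thus $(-1)^sG^{(2s)}=\delta_0$, and
$$\int_{-1}^1|G^{(s)}|^2=G(0)=\frac1{2\cdot4^{s-1}((s-1)!)^2(2s-1)}.$$
Pair $G^{(s)}$ with the $s$-th derivative of $t\mapsto w(Rt)$. Cauchy–Schwarz gives
$$|w(0)|\le R^s\sqrt{2G(0)}\le2\sqrt s\,h.\tag{6}$$

*The polynomial.* Put $a=d/2-s>0$. The fundamental solution of $(-\Delta)^s$ is
$$\Phi(x)=\gamma|x|^{-2a},\qquad\gamma=\frac{\Gamma(a)}{4^s\pi^{d/2}(s-1)!}.$$
Let $q$ be its Taylor polynomial of degree $s-1$ in the variable $|x|^2$, taken at $R^2$. Let $\Psi$ equal $q$ in the ball $|x|\le R$ and $\Phi$ outside. Similarly, let $U_1$ equal $p(|x|)$ in the ball and $U$ outside. In both cases derivatives up to order $s-1$ match on the sphere.

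The polynomials $q$ and $p(|x|)$ are annihilated by $\Delta^s$. The functions $U-U_1$ and $\Phi-\Psi$ belong to $W^{s,1}(\mathbb R^d)$ and are supported in the closed ball. Integration by parts therefore gives
$$[\Psi,U-U_1]=[\Phi-\Psi,U_1]=[\Phi-\Psi,\Psi]=0.$$
Since $\nabla^s\Phi$ is locally integrable, $[\Phi,F]=F(0)$ for compactly supported $F\in W^{s,\infty}$. This also holds for $F=\Psi$, because a cutoff at radius $T$ causes an error of order $T^{2s-d}\to0$. Consequently
$$[\Psi,U]=p(0),\qquad[\Psi,\Psi]=\Psi(0).$$
The binomial series gives
$$\Psi(0)=\gamma R^{-2a}\sum_{j<s}\binom{a+j-1}j=\gamma R^{-2a}\binom{d/2-1}{s-1}=\frac{4s^2h^2}{d(d-2s)V_dR^d}.$$
By (5), $[U,U]\le2\sqrt s\,b/n=2\sqrt s\,V_dR^d$. Since $d(d-2s)\ge2s$, Cauchy–Schwarz yields $|p(0)|\le2s^{3/4}h$. Together with (6), this proves (i).

**Part (ii).** Convolution with a Gaussian of covariance $\delta^2I$ changes $U(0)$ by at most $\delta\sqrt d\operatorname{Lip}(U)$. Split the Fourier inversion integral of the convolution at the radius $\lambda\ge1$ given by $V_d\lambda^d=(2\pi)^dn$.

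The low frequencies contribute at most $\sqrt n\|U\|_2$. The square of the remaining contribution is at most
$$[U,U]\,nd\,\lambda^{-2s}\int_1^\infty t^{d-1-2s}e^{-\delta^2\lambda^2t^2}\,dt\le2\sqrt s\,bd\,\lambda^{-2s}\log(e/\delta).$$
Finally, $d\le2s$ and $\sqrt b\,\lambda^{-s}=\kappa n^{-s/d}$. □

### B.4. Proof of Proposition 3.4

Replace $U$ by its averages over balls of radius $1/(2A)$. The norm bounds persist, $U(0)\ge1/2$, and the support has radius at most $2A$. Each $\partial_\theta^sU$ is now $4dAM$-Lipschitz.

**One cell.** Take a cube of side $\ell=10^4dA$. Removing a margin of width $2A$ leaves a cube $I$ with $|I|\ge\ell^d/2$. Choose $N_0=\lfloor|I|/1000\rfloor$ independent uniform points $z_i\in I$ and independent uniform signs $\sigma_i$. Put
$$F(x)=\sum_i\sigma_iU(x-z_i).$$
For fixed $(x,\theta)$, the summands of $\partial_\theta^sF(x)$ are independent, centered and bounded by $M$. Their total variance is at most $M^2$. Bernstein's inequality gives
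$$\mathbb P\big(|\partial_\theta^sF(x)|>tM\big)\le2e^{-t}\qquad(t\ge6).$$
The map $(x,\theta)\mapsto\partial_\theta^sF(x)$ has Lipschitz constant at most $N_0(4dA+se^s)M$. A net that controls it to within $M$ has logarithmic size at most $((d+s)\log A)^C$. Thus, for some $T\le((d+s)\log A)^{C'}$, with probability at least $0.99$ we have $|\partial_\theta^sF|\le TM$ for all $x$ and $\theta$. If this event fails, replace $F$ by zero.

At $z_i$, the other summands have total variance at most $1/1000$. By Chebyshev's inequality, their sum exceeds $1/4$ in absolute value with probability at most $0.016$. After the replacement we therefore still have
$$\mathbb P\big(\sigma_iF(z_i)\ge1/4\big)\ge0.97.\tag{7}$$

**Many cells.** Tile $[0,q\ell]^d$ with independent copies, and call their sum $F$. Choose the least integer $q$ with $N=q^dN_0\ge100\nu$. For large $L$ we have $(q\ell)^d\le C\nu$, and
$$f(x)=\frac{F(q\ell x)}{TM(q\ell)^s}$$
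is an admissible target.

Suppose $E(L)<1/(4TM(q\ell)^s)$. By (7), the best network sign pattern agrees with the $\sigma_i$ on an expected fraction of at least $0.97$. Conditional on the points, however, the signs are uniform. Sauer's lemma and the maximal inequality for Rademacher sums bound this expected fraction by
$$\frac12+\sqrt{\frac{\nu\log(eN/\nu)}{2N}}<0.7.$$
This contradiction proves the proposition. □

## C. Proof of Theorem 1.2

### C.1. Approximation of Mappings: Proof of (i)

Put $j_v=\sqrt{v/(2v+2)}$. Jung's theorem says that a subset of $\mathbb R^v$ of diameter $t$ lies in a ball of radius $j_vt$. A regular simplex attains equality.

**Upper bound.** Let $\varepsilon=1/d$ and $\eta=1/(100d^2)$. Take $\eta$-nets $X$ of the cube and $Y$ of the ball of radius $\sqrt d$ in $\mathbb R^v$. We may arrange $|X|\le d^{Cd}$ and $|Y|\le d^{Cv}$.

Label $f\in\mathcal W^\circ$ at $x$ by a point of $Y$ nearest to $f(x)$. Call $S\subset Y$ wide if $|S|\le v+1$ and its smallest enclosing ball has radius greater than $\varepsilon$. By Helly's theorem, a thin class lies in a uniform ball of radius $\varepsilon+2\eta$.

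If $(x,S)$ and $(x',S')$ do not conflict, then
$$|y-y'|\le|x-x'|+2\eta\qquad(y\in S,\ y'\in S').\tag{8}$$
We use this in two ways.

First, the center of a smallest enclosing ball is a convex combination of the points on its boundary. Each wide set therefore supports a distribution of variance greater than $\varepsilon^2$. Independent samples from two such distributions have mean squared distance greater than $2\varepsilon^2$. Hence (8) implies $|x-x'|\ge\sqrt2\,\varepsilon-2\eta$.

Second, each wide set contains two points at distance at least $\varepsilon/j_v$, by Jung's theorem. Group the questions by such a pair. There are at most $|Y|^2$ groups, and within each group (8) gives $|x-x'|\ge\varepsilon/j_v-2\eta$.

Proposition 3.2 and (4) now give a cover with
$$B\le(dv)^C\min\Big\{\big(\sqrt2\,r_d/\varepsilon\big)^d,\ d^{Cv}\big(2j_vr_d/\varepsilon\big)^d\Big\}.$$
By Proposition 3.1,
$$c^+\le2j_vr_d\,(dv)^{C/d}\min\big\{\sqrt{1+1/v},\ d^{Cv/d}\big\}.$$
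Use the first entry when $v\ge\sqrt{d/\log d}$ and the second otherwise.

**Lower bound.** Let $t\le1$ and suppose $E(L)<j_vt$. Take $N\ge(2r_d/t)^d$ points of the cube that are $t$-separated. Assign to them arbitrary vertices of a centered regular simplex of edge $t$. This assignment is $1$-Lipschitz. Kirszbraun's theorem extends it to $\mathbb R^d$ with the same Lipschitz constant, and projection onto the simplex makes it an admissible target.

For a network $\rho$, record at each point the first vertex farthest from $\rho(x)$. That vertex is at distance at least $j_vt$. Every assignment must therefore differ at all $N$ points from some recorded pattern.

One pattern serves $v^N$ of the $(v+1)^N$ assignments. If $N\ge\nu$, Sauer's lemma applied to each vertex gives
$$(1+1/v)^N\le(eN/\nu)^{(v+1)\nu}.$$
Thus $N/\nu\le4v^2\log(eN/\nu)\le8v^2\sqrt{N/\nu}$. In all cases $N\le64v^4\nu$. For large $L$ it follows that
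$$E(L)\ge2j_vr_d(64v^4\nu)^{-1/d}.\qquad\square$$

### C.2. Lipschitz Gradients: Proof of (ii)

We use the extension theorem of Wells (1973) and Le Gruyer (2009). Values $y_x$ and gradients $g_x$ on a subset of $\mathbb R^d$ extend to a function with $1$-Lipschitz gradient if and only if all pairs $x,z$ satisfy
$$y_x-y_z\le\tfrac12\langle g_x+g_z,x-z\rangle+\tfrac14|x-z|^2-\tfrac14|g_x-g_z|^2.\tag{9}$$

**Lower bound.** On a largest $t$-separated subset of the cube, prescribe zero gradients and arbitrary values $\pm t^2/8$. Condition (9) holds. Every point of the cube is within $t$ of the set, so for small $t$ the extensions are bounded by one there. If $E(L)<t^2/8$, networks shatter the set, and $(2r_d/t)^d\le\nu$. Hence $E(L)\ge\frac12r_d^2\nu^{-2/d}$ for large $L$.

**Upper bound.** By Lemma A.1, at most $d^{Cd}$ bits specify a part of $\mathcal W^\circ$ within which gradients differ by at most $1/d$. Fix one part. Put $\varepsilon=d^{-C_1}$ for a large absolute constant $C_1$, and $\eta=\varepsilon/(100d^2)$.

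Take a grid $X$ that controls function values to within $\eta$. Label $f$ at $x$ by $(f(x),\nabla f(x))$, rounded to within $\eta$. Then $|X|,|Y|\le d^{Cd}$. Call a pair of labels wide if their value components differ by at least $2\varepsilon$. Thin classes have uniform radius at most $\varepsilon+2\eta$.

Consider two nonconflicting questions whose labels are attained. Write the labels as $(y,g),(y',g')$ at $x$ and $(w,h),(w',h')$ at $z$, with $y-y'\ge2\varepsilon$ and $w-w'\ge2\varepsilon$. Apply (9) to the high label at $x$ and the low label at $z$, and then with the roles reversed. Adding the inequalities and allowing for rounding gives
$$8\varepsilon-12\sqrt d\,\eta\le|x-z|^2+\big\langle(g-g')-(h-h'),\,x-z\big\rangle.$$
The right side is at most
$$\left|\Big(x+\frac{g-g'}2\Big)-\Big(z+\frac{h-h'}2\Big)\right|^2.$$
So the displaced points $x+(g-g')/2$ are $(1-1/d)\sqrt{8\varepsilon}$-separated. They lie in $[-1/d,1+1/d]^d$.

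By Proposition 3.2 and (4), we obtain a cover with $B\le d^C(2r_d/\sqrt{8\varepsilon})^d$. For large $C_1$, this also absorbs the initial bits. Proposition 3.1 gives $c^+\le d^{C/d}r_d^2/2$. □

## D. Covers and Register Models

### D.1. Proof of Proposition 3.2

(i) We use induction on $k$. Let $\mathcal G_0$ consist of the members whose label $y$ at every $x$ has $\mathcal G_{x,y}$ of rank at least $k$. This class is thin, since otherwise $\mathcal G$ would have rank at least $k+1$. Every other member belongs to one of at most $|X||Y|$ classes of smaller rank. There are no such members when $k=0$. The bound follows.

(ii) Unfold the definition of rank into a tree of depth $k$. Descend it by choosing a uniformly random label at each question.

Fix a question $q$. Whenever the path meets a question conflicting with $q$, with probability at least $1/m$ it chooses a label incompatible with one of the labels of $q$. After that, $q$ cannot occur on the path. The probability that $q$ occurs after $h$ conflicting questions is therefore at most $e^{-h/m}$.

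Take $h=\lfloor m\log Q\rfloor+1$. By a union bound, there is a path on which each question conflicts with fewer than $h$ predecessors. Greedy coloring splits this path into $h$ nonconflicting families. Each question conflicts with itself, so no family contains a repetition. Take the largest family. □

### D.2. Proof of Proposition 3.1

In this proof, constants in $\mathcal O(\cdot)$ may depend on $d,s,v,\eta$ and the cover. They do not depend on the target $f$ or on the large integer $n$. The letter $C$ remains absolute.

**Step 1. A continuous approximant.** The class $\mathcal W^\circ$ is equicontinuous on bounded sets. Replace each center of the cover by a multilinear interpolant on a fine grid, with rational nodal values, and extend it by projection onto the cube. This gives a fixed dictionary $\{g_i\}$ with accuracy $\varepsilon+\eta/3$ on $[-a,1+a]^d$, for some rational $a\in(0,1/2)$. Choose a product $\psi\ge0$ of rational trapezoidal functions, supported there, whose integer translates sum to one.

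For $z\in\mathbb Z^d$, put $f_z(u)=n^sf((z+u)/n)$, and let $T_z$ be its Taylor polynomial of degree $s-1$ at zero. Then $f_z-T_z\in\mathcal W^\circ$. Let $i_z$ index a dictionary element approximating it.

Round the coefficients of $T_z$ to multiples of $1/J$, where $J=\lceil3vD2^s/\eta\rceil$. Call the result $\widetilde T_z$, and define
$$g(x)=n^{-s}\sum_z\psi(nx-z)\,(\widetilde T_z+g_{i_z})(nx-z).$$
By convexity of the norm, $|f-g|\le(\varepsilon+2\eta/3)n^{-s}$. On the cube, $g$ has Lipschitz constant $\mathcal O(n)$.

**Step 2. Records.** Let $a_z$ be the integer coefficient vector of $J\widetilde T_z$. For the relevant $z$, it takes $\mathcal O(\log n)$ bits. Translating a polynomial by a coordinate unit vector acts by an integer matrix $S$ with absolute row sums at most $2^s$. For adjacent $z,z'$, Taylor's theorem bounds the entries of $a_{z'}-Sa_z$ by $Je^s+2^s+1$. Given $a_z$, we can therefore specify $a_{z'}$ with
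$$B_1\le CsvD\log(2dv/\eta)$$
bits.

Group the cells into blocks of side $\lceil\log n\rceil^2$. The record of a block describes its cells and one surrounding layer. It contains one full vector $a_z$, the corrections along a path through these cells, and all their indices $i_z$. The records have a common length, polynomial in $\log n$. Their total length is
$$\Lambda\le(1+o(1))\,n^d(B+B_1+1).$$

Let $m$ be a power of two between $n^{s+2}$ and $2n^{s+2}$. Given a point of $m^{-1}\mathbb Z^d\cap[0,1]^d$ and its block's record, rational arithmetic computes $g$ there to within $n^{-s-1}$. This takes time polynomial in $\log n$, so it is performed by a Boolean circuit of size polynomial in $\log n$.

**Step 3. Register operations.** Keep $d$ input registers, $v$ output registers and ten work registers. An instruction overwrites one register with an affine function of the registers, or with its positive part. Each instruction takes at most one ReLU layer. Indeed, all registers are bounded on the cube, so the others can pass through as $(r+M)_+-M$ for large $M$. Minima and maxima take a bounded number of instructions.

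For integers $t,c$, we have $\mathbf 1_{t\ge c}=\min\{1,(t-c+1)_+\}$. We can thus remove the leading bit of an integer of prescribed bit length with a bounded number of instructions.

A circuit of size $P$ can be evaluated with four registers and $CP^2$ instructions. One register holds the wire values as binary digits. For each gate, copy it to a second register, remove the bits through a third, and add the two input bits in a fourth. Then append their NAND, which is $\min\{1,2-\text{sum}\}$. A final scan assembles the output.

For retrieval, arrange the records in at most $C\sqrt\Lambda$ pages of at most $C\sqrt\Lambda$ bits. Regard the pages as integers $\Theta_1,\Theta_2,\ldots$, with $\Theta_0=0$. Page $p$ equals
$$\sum_q\mathbf 1_{p\ge q}(\Theta_q-\Theta_{q-1}).$$
To read slot $c$, remove the bits of this page in order. Replace a bit $\beta$ belonging to slot $i$ by $(\min\{\beta,c-i+1,i-c+1\})_+$, and add it to the result with its place value. Retrieval takes $C\sqrt\Lambda$ instructions and five registers. A sixth retains the address of the grid point.

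**Step 4. Uniform accuracy.** Put $\delta=1/(4d+4)$. For $j=0,\ldots,d$, let
$$M_j(x)=\min_i\operatorname{dist}\Big(mx_i+\frac j{d+1},\,\mathbb Z\Big).$$
Successive maps $t\mapsto|t-2^k|$ compute this in $\mathcal O(\log n)$ instructions. Each coordinate is at distance less than $2\delta$ from $\mathbb Z$ for at most one $j$. Hence some $j$ has $M_j(x)\ge2\delta$.

If $M_j(x)\ge\delta$, the comparisons $\min\{1,((t-2^k)/\delta)_+\}$ extract all the integers $\lfloor mx_i+j/(d+1)\rfloor$ exactly. Pack them into one register. A circuit finds the page and slot, Step 3 retrieves the record, and the circuit of Step 2 computes a chosen coordinate of $g$ at the resulting grid point. Call this value $G_j(x)$. Whenever $M_j(x)\ge\delta$, it is within $\mathcal O(n^{-s-1})$ of that coordinate of $g(x)$.

Accumulate in the corresponding output register
$$\max_{0\le j\le d}\min\{G_j(x),\ 6M_j(x)/\delta-9\}.$$
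For large $n$, correct values lie in $(-3,3)$. A pass with $M_j<\delta$ contributes at most $-3$, and a pass with $M_j\ge2\delta$ contributes $G_j$. Every other pass contributes at most its correct value $G_j$. The maximum is therefore within $\mathcal O(n^{-s-1})$ of the chosen coordinate of $g(x)$, throughout the cube.

Repeat this for all $v$ coordinates. For large $n$, the network has width $d+v+10$, error at most $(\varepsilon+\eta)n^{-s}$, and depth at most
$$Cdv\sqrt{n^d(B+B_1+1)}.$$
Take the largest $n$ permitted by $L$ and let $L\to\infty$. □
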